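# What Parametric Analysis Misses in Closure Graphs: Four Regimes for the Gap Between Nested Pits

Claude

*Autonomous unpublished manuscript*

Parametric analysis of the maximum-closure problem yields nested pits, which span a concave upper bound $F(t)$ on the value of a pit of cost $t$. We determine how closely this bound can be approached between the nested pits, for arbitrary nonnegative costs and values. The answer depends on the largest cost $\gamma$ of extracting one block with everything it requires, and on the *plan*, the graph that records which columns of blocks are linked by arcs. For every class of plans of unbounded size and for large $t/\gamma$, the worst-case lag behind $F$ is of order $\gamma$, $\gamma\log(t/\gamma)$, $\sqrt{\gamma t}$, or $t$. The first three cases correspond to bounded pathwidth, bounded treewidth, and an excluded minor. One extraction sequence, found in expected polynomial time, attains the upper bound for all $t\ge 2\gamma$ at once. Three-dimensional mines with a convex slope cone obey the square-root law, because their bipartite reduction excludes an induced minor. We also round fractional multiperiod schedules. If the plan excludes a minor and the total cost is $T$, then any $K$ linear quantities with coefficients bounded by the block costs are preserved to within $O(\sqrt{K\gamma T})$.

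**Keywords:** open-pit mining; maximum-closure; parametric analysis; integrality gap; graph minors

## 1. INTRODUCTION

We determine here how much is lost between the breakpoints of a parametric closure problem. The question arises in open-pit mining. A deposit is divided into blocks, each with a cost, such as its tonnage, and a value, such as its metal content. Slope requirements allow a block to be extracted only after certain blocks above it. A set of blocks that respects these requirements is a *pit*.

Hochbaum [9] showed that the algorithm of Lerchs and Grossmann [15] can deliver the optimal pits for all metal prices in $O(mn\log n)$ time, for $n$ blocks and $m$ precedence arcs. These pits are nested and their increments decrease in richness. She presents them as the basis of a schedule that maximizes the net present value (NPV).

The nested pits can, however, be far apart. For a flat seam they are the empty pit and the whole mine, and they say nothing about the order of extraction. What they always give is a bound. Interpolating linearly between them produces a concave function $F$ such that no pit of cost $t$ is worth more than $F(t)$. We ask how closely an actual schedule can follow this function.

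**Problem Name:** *Pit-sequencing Problem*
**Instance:** *An acyclic precedence graph with nonnegative block costs and values.*
**Optimization Problem:** *Find an order of extraction that collects a value of at least $F(t-\ell(t))$ at cost at most $t$, for every $t$, with the lag $\ell(t)$ as small as possible.*

Let $\gamma$ bound the cost of a block together with all the blocks it requires. In a general closure graph the lag can be proportional to $t$ however small $\gamma$ is. A mine has more structure: its blocks are stacked in columns, and the arcs link columns according to a graph that we call the *plan*. We show that the minors of the plans determine the worst-case lag, and that exactly four behaviors occur. In the table, the first line that applies is to be used, $t/\gamma$ is large, and the constants depend on the class.

| Class of plans (of unbounded size) | Worst-case lag | Example |
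|---|---|---|
| Bounded pathwidth | $\Theta(\gamma)$ | vertical cross sections |
| Bounded treewidth | $\Theta(\gamma\log(t/\gamma))$ | trees of columns |
| An excluded minor | $\Theta(\sqrt{\gamma t})$ | three-dimensional mines |
| Any other class | $\Theta(t)$ | general closure graphs |

Each upper bound is achieved by a single sequence that passes through all the nested pits. Each lower bound holds even for a pit designed for one budget only. Apart from nonnegativity, nothing is assumed about the costs and values.

The third line is the main case. It does not follow by separating the plan, whose size is not bounded in terms of $t/\gamma$. Nor does the precedence graph exclude a minor, since it may be a three-dimensional grid. We use instead the *bipartite reduction* discussed in [9, Section 2.5], in which ore is joined to all the waste that it requires. We prove that this graph excludes a fixed *induced* minor whenever the plan excludes a minor. The same fact gives a rounding theorem for the multiperiod linear programs used in mine planning.

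The paper is organized as follows. Section 2 defines plans and shows that mines have planar ones, and Section 3 reviews earlier work. Section 4 treats the bipartite reduction. Section 5 gives the sequencing algorithm and its consequences for NPV, and Section 6 gives the lower bounds. Section 7 deals with several periods and side constraints.

## 2. CLOSURE GRAPHS AND THEIR PLANS

### 2.1. Notation

Let $G=(V,A)$ be an acyclic directed graph on $n$ *blocks*. An arc $(i,j)$ means that $j$ must be extracted before $i$. Block $i$ *reaches* $j$ if there is a directed path from $i$ to $j$, possibly of length zero. We write $\mathrm{cl}(X)$ for the set of blocks reached from $X$. The *cone* of $j$ is $\mathrm{cl}(j)$, and a *pit* is a set $P$ with $\mathrm{cl}(P)=P$.

Block $j$ has a rational cost $c_j\ge0$ and a rational value $w_j\ge0$, and $c(X)$ and $w(X)$ denote sums. Throughout, $\gamma>0$ satisfies
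$$c(\mathrm{cl}(j))\le\gamma\qquad\text{for all } j\in V.$$
In particular, each block costs at most $\gamma$, and $c(V)\le n\gamma$.

A *pushback* is a difference $P\setminus P'$ of pits $P'\subseteq P$. With its induced arcs it is a closure graph whose cones cost at most $\gamma$. Adding $P'$ to any of its pits gives a pit of $G$.

A *sequence* is an ordering of the blocks in which every prefix is a pit. For a given sequence, $v(t)$ is the value of the longest prefix of cost at most $t$.

An *enlargement* of $G$ is an acyclic graph on a superset of $V$ with three properties:

- The new blocks have zero cost and zero value.
- Reachability among the old blocks is unchanged.
- The old blocks reached by any new block lie in one old cone.

An enlargement has the same bound $\gamma$, and its pits have the same cost–value pairs as those of $G$. Deleting the new blocks from a sequence leaves a sequence of $G$ with the same function $v$.

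### 2.2. The Nested Pits and Their Envelope

For $t\ge0$, let
$$F(t)=\max\Big\{\sum_j w_jx_j:\ \sum_j c_jx_j\le t,\quad x_i\le x_j\ \ \forall (i,j)\in A,\quad 0\le x\le 1\Big\},$$
and let $F(t)=0$ for $t<0$. The function $F$ is nondecreasing, it is concave on $[0,\infty)$, and $v\le F$ for every sequence.

As $\theta$ decreases from $\infty$ to $0$, the largest pits maximizing $w(P)-\theta c(P)$ form a chain
$$S_0\subset S_1\subset\cdots\subset S_q=V,\qquad 0=c(S_0)<c(S_1)<\cdots<c(S_q).$$
These are the *nested pits*, and complete parametric analysis finds them in polynomial time [8, 9]. They satisfy $F(c(S_i))=w(S_i)$, and $F$ is linear between consecutive costs $c(S_i)$ [6].

### 2.3. Columns and Plans

A *column* is the set of blocks on a directed path, listed from the deepest to the shallowest. We say that $G$ is *laid out* on an undirected graph $\Pi$, its *plan*, if two conditions hold:

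- $V$ is partitioned into columns, one for each vertex of $\Pi$. Empty columns are allowed.
- Every arc lies within a column or joins columns that are adjacent in $\Pi$.

The algorithms receive the layout as input. Every pushback of $G$ is laid out on the same plan. The closure of a nonempty column is the cone of its deepest block, so it costs at most $\gamma$.

In the language of monotone integer programs with two variables per inequality [10], the columns are the variables and the plan is the constraint graph.

Let $\mathcal G$ be a class of graphs with arbitrarily many vertices. For $u\ge2$, define
$$\varphi(u)=\begin{cases}1&\text{if $\mathcal G$ has bounded pathwidth,}\\ \log u&\text{if $\mathcal G$ has bounded treewidth and unbounded pathwidth,}\\ \sqrt u&\text{if $\mathcal G$ excludes some $K_h$ as a minor and has unbounded treewidth,}\\ u&\text{otherwise.}\end{cases}$$

### 2.4. Mines Have Planar Plans

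A block model whose arcs join only columns with a common side is laid out on a planar grid. This is so even if the permitted slopes vary from place to place. Longer arcs cause no difficulty when they come from a convex slope cone.

**Lemma 1.** *Let $\Gamma\subset\mathbb R^3$ be a convex cone containing no line. Suppose that the blocks are distinct rational points $p_j$, and that $i$ reaches $j$ exactly when $p_j-p_i\in\Gamma$. Then an enlargement of $G$ laid out on a planar graph can be constructed in polynomial time.*

**Proof.** If no block reaches another, there is nothing to prove. Otherwise, take a nonzero vector $p_j-p_i\in\Gamma$ as the upward direction and project along it onto a plane. Draw the segment $p_ip_j$ for every related pair.

The vertices of the plan are the projected blocks and the crossing points of projected segments. Its edges are the pieces of projected segments between consecutive vertices. This is a plane graph.

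For each nonvertical segment, make a block of every point on it that projects to a vertex, and join consecutive such blocks by arcs. Order the blocks that project to one vertex upward, and join them into a column. There are $O(n^4)$ blocks.

Every arc has its direction in $\Gamma\setminus\{0\}$. Hence the graph is acyclic and has no new relation among old blocks. Every old relation is realized by a path, and every new block is reached from an old one. ∎

## 3. LITERATURE REVIEW

The large jumps between consecutive nested pits are known in mining as the *gap problem*, which is surveyed by Meagher et al. [17]. Chicoisne et al. [6] solve by parametric closure the scheduling relaxation with one capacity constraint per period, and then round it heuristically. Bienstock and Zuckerberg [3] solve relaxations with general side constraints, and Rivera Letelier et al. [21] strengthen the relaxations by cutting planes. In these studies the distance from the linear programming bound is measured on test instances. We know of no earlier bound on that distance in terms of the plan.

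In scheduling theory the nested pits are Sidney's decomposition [24]. Every sequence through them is within a factor of 2 of the minimum total weighted completion time [5, 16]. Kolliopoulos and Steiner [12] give a fully polynomial approximation scheme for a single budget when the precedence order has dimension two. Eppstein [7] bounds the number of parametric closures for several classes of orders. These results do not bound the lag of a three-dimensional mine.

Several of our tools are borrowed. Lemma 2 constructs a *support* of a set system by the familiar passage from a Voronoi partition to its adjacency graph. Supports were used for geometric set systems by Pyrga and Ray [19] and are studied for graphs by Raman and Singh [20]. Mustafa et al. [18] apply separators to heavily overlapping regions in covering problems. The separator theorem that we need is due to Korhonen and Lokshtanov [13], who extend a theorem of Lee [14]. The rounding in Section 7 is iterative, in the manner of Beck and Fiala [1]. The growth rates in our table resemble the separation profiles of Benjamini et al. [2], although the lag is measured in cost and not in numbers of vertices.

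## 4. THE BIPARTITE REDUCTION

Let $B(G)$ be the bipartite graph with an *ore copy* $q^+$ and a *waste copy* $q^-$ of each block $q$. It has an edge $q^+x^-$ whenever $q$ reaches $x$. The bipartite reduction of [9] is, apart from orientation, an induced subgraph of $B(G)$. A *blow-up* of $B(G)$ replaces each vertex by a set of pairwise nonadjacent twins.

In this section $h\ge3$ is fixed.

### 4.1. Supports

**Lemma 2.** *Let $G$ be laid out on a plan with no $K_h$ minor, and let $Q\subseteq V$. There is a graph $\Sigma$ on the vertex set $Q$, with no $K_h$ minor, such that for every block $x$ the members of $Q$ that reach $x$ induce a connected or empty subgraph.*

**Proof.** Let $Q_0$ consist of the members of $Q$ that no other member reaches. Consider the columns that meet $\mathrm{cl}(Q_0)$. The *floor* of such a column is its deepest block in $\mathrm{cl}(Q_0)$. Each $q\in Q_0$ is the floor of its own column, since otherwise another member of $Q_0$ would reach it.

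If a floor $x$ is not in $Q_0$, choose an arc $(y,x)$ with $y\in\mathrm{cl}(Q_0)$. The block $y$ lies in another column, for otherwise it would be deeper than $x$. Make that column the *parent* of the column of $x$.

The floor of a parent reaches the floor of its child, so the parent relation has no cycle. It defines a forest in the plan with one tree for each $q\in Q_0$. Call $q$ the *owner* of the columns in its tree. An owner reaches the floor of every column it owns.

Contract the trees and delete the remaining columns. This gives a minor $\Sigma_0$ of the plan with vertex set $Q_0$.

Suppose that $q\in Q_0$ reaches $x$, and follow a path from $q$ to $x$. For each block $y$ on the path, the floor of its column reaches $y$. Hence the owner of that column reaches $x$. Successive owners are equal or adjacent in $\Sigma_0$. The first is $q$, and the last is the owner of the column of $x$, which does not depend on $q$. So the members of $Q_0$ that reach $x$ induce a connected subgraph.

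Finally, attach each $q\in Q\setminus Q_0$ as a leaf to a member of $Q_0$ that reaches it. If $q$ reaches $x$, so does its neighbor. Adding leaves creates no $K_h$ minor. ∎

### 4.2. An Excluded Induced Minor

A graph $J$ is an *induced minor* of another graph if the latter has disjoint connected vertex sets $B_u$, $u\in V(J)$, with an edge between $B_u$ and $B_{u'}$ exactly when $uu'$ is an edge of $J$. Let $J_h$ be obtained from $K_h$ by placing four new vertices on each edge.

**Theorem 1.** *If $G$ is laid out on a plan with no $K_h$ minor, then no blow-up of $B(G)$ has $J_h$ as an induced minor.*

**Proof.** Suppose that the sets $B_u$ represent $J_h$, and let $Q$ be the set of ore vertices in their union. Apply Lemma 2 to one twin of each block represented in $Q$, and attach the other twins to it as leaves. We obtain a graph $\Sigma$ on $Q$ with no $K_h$ minor, in which the neighbors in $Q$ of any waste vertex form a connected or empty set.

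Let $U_u$ consist of the ore vertices of $B_u$ together with the neighbors in $Q$ of its waste vertices. These sets have three properties.

(i) *If $u$ and $u'$ are adjacent, then $U_u\cap U_{u'}\ne\emptyset$.* The ore end of an edge between $B_u$ and $B_{u'}$ belongs to both sets.

(ii) *$U_u$ is connected in $\Sigma$.* This is clear if $B_u$ is a single ore vertex. Otherwise $U_u$ is the union of the neighborhoods in $Q$ of the waste vertices of $B_u$. Each neighborhood is connected, and they are linked through common ore vertices because $B_u$ is connected.

(iii) *If $u$ and $u'$ are at distance at least 3, then $U_u\cap U_{u'}=\emptyset$.* Since the minor is induced, $U_u$ meets $B_{u''}$ only when $u''$ is $u$ or a neighbor of $u$.

For a vertex $i$ of $K_h$, let $Y_i$ be the union of the sets $U_u$ over $i$ and its neighbors in $J_h$. For an edge $ij$ of $K_h$, let $Y_{ij}$ be the union over the two middle vertices placed on that edge. By (i) and (ii), all these sets are connected, and $Y_{ij}$ meets both $Y_i$ and $Y_j$. By (iii), any other two of them are disjoint.

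In each $Y_{ij}$, take a shortest path from $Y_i$ to $Y_j$. These paths and the sets $Y_i$ form a $K_h$ minor of $\Sigma$, a contradiction. ∎

### 4.3. Cutting a Closure Graph

We use the following published result.

**Separator Theorem** (Korhonen and Lokshtanov [13]). *Fix a graph $J$. A graph with $N$ vertices, $m$ edges and no induced minor $J$ has a set of $O(\sqrt m+1)$ vertices whose removal leaves components of at most $2N/3$ vertices each. Such a set is found by a randomized polynomial-time algorithm.*

The output can be checked, so we may assume that the algorithm always succeeds and runs in expected polynomial time.

**Lemma 3.** *Let $G$ be laid out on a plan with no $K_h$ minor, and let $T=c(V)>0$ and $W=w(V)>0$. In expected polynomial time one can find two partitions*
$$V=O_1\cup O_2\cup D=X_1\cup X_2\cup E$$
*such that, for $i=1,2$ and a constant $\kappa$ depending only on $h$,*
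$$\mathrm{cl}(O_i)\subseteq X_i\cup E,\qquad c(X_i)\le\tfrac23T,\qquad c(E)\le\kappa\sqrt{\gamma T},\qquad w(D)\le\kappa W\sqrt{\gamma/T}.$$
*If the plan has treewidth at most a fixed $k$, one can deterministically achieve the first two conditions with $D=\emptyset$ and $c(E)\le(k+1)\gamma$.*

**Proof.** If $T\le4\gamma$, take $O_1=E=V$. Otherwise, let $M=n^2$. Replace $q^+$ by $\lfloor Mw_q/W\rfloor+1$ twins, and $x^-$ by $\lfloor Mc_x/T\rfloor+1$ twins.

Each side of this blow-up has at most $2M$ vertices. Because $T\le n\gamma$, an ore vertex has degree at most $M\gamma/T+n\le2M\gamma/T$. So there are at most $4M^2\gamma/T$ edges.

By Theorem 1, the Separator Theorem applies to the blow-up and to all its induced subgraphs. Apply it repeatedly to components with more than $M/3$ vertices. Seven rounds suffice, with at most twelve applications in each. We obtain a set $Z$ of $O(M\sqrt{\gamma/T})$ vertices whose removal leaves components of at most $M/3$ vertices.

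Put $q$ in $D$ if at least half of the twins of $q^+$ lie in $Z$. Put $x$ in $E$ if at least half of the twins of $x^-$ lie in $Z$. Then $w(D)\le2|Z|W/M$ and $c(E)\le2|Z|T/M$, as required.

Delete from $B(G)$ the ore copies of $D$ and the waste copies of $E$. We claim that in each remaining component the waste vertices cost at most $2T/3$.

- A component with one vertex costs at most $\gamma$.
- In a larger component, all surviving twins of its vertices lie in one component of the blow-up minus $Z$. More than $Mc_x/(2T)$ twins of each $x^-$ survive, so the cost is at most $(2T/M)(M/3)=2T/3$.

Now divide the components into two groups, each of cost at most $2T/3$. To do so, fill the first group in order of decreasing cost until it costs at least $T/3$ or no component is left. Let $O_i$ and $X_i$ be the blocks whose ore and waste copies, respectively, lie in group $i$. No edge joins the groups, so $\mathrm{cl}(O_i)\subseteq X_i\cup E$.

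For treewidth $k$, compute a tree decomposition [4]. Some bag of at most $k+1$ columns leaves components of cost at most $T/2$. Let $E$ be the closure of these columns, and group the components as before. Let $O_i$ be the set of blocks in group $i$, and let $X_i=O_i\setminus E$. Then add the blocks of the bag to $O_1$. A path that leaves a group enters a column of the bag and remains in $E$ from then on. ∎

## 5. THE SEQUENCING ALGORITHM

In Sections 5.1–5.3 the costs are scaled so that $\gamma=1$.

### 5.1. Splitting a Pushback

Put $e(T)=\kappa\sqrt T$ when the plan excludes a minor, and $e(T)=\kappa$ when it has bounded treewidth. Here $\kappa\ge1$ is chosen so that Lemma 3 gives
$$c(E)\le e(T),\qquad w(D)\le We(T)/T.$$
Let $T^*=(12\kappa)^2$. For $T\ge T^*$ we have $1\le e(T)\le T/12$.

**Lemma 4.** *In a pushback of cost $T\ge T^*$ and value $W>0$, one can find a pit $P$ with*
$$\frac T3\le c(P)\le\frac{3T}4,\qquad w(P)\ge\frac WT\big(c(P)-2e(T)\big).$$

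**Proof.** Apply Lemma 3 to the pushback. Let $a_1=\max\{c(X_1)/T,\,1/3\}$ and $a_2=1-a_1$. Both numbers lie in $[1/3,2/3]$, and $c(X_i)\le a_iT$.

The pits $P_i=\mathrm{cl}(O_i)$ satisfy $c(P_i)\le a_iT+e(T)$ and $w(P_1)+w(P_2)\ge W-We(T)/T$. Hence one of them has $w(P_i)\ge(W/T)(a_iT-e(T))$.

If this pit costs less than $a_iT$, add blocks one at a time, keeping it closed, until its cost reaches $a_iT$. Each block costs at most 1. The resulting pit $P$ satisfies $a_iT\le c(P)\le a_iT+e(T)$, and both assertions follow. ∎

### 5.2. The Description and Analysis of the Algorithm

**Procedure sequence** $(X)$
  **If** $c(X)<T^*$ or $w(X)=0$, return any sequence of $X$.
  Find a pit $P$ of $X$ as in Lemma 4.
  Return **sequence** $(P)$ followed by **sequence** $(X\setminus P)$.
**end**

**Complexity:** Both parts are nonempty, so Lemma 4 is used fewer than $|X|$ times.

Define $\Lambda(T)=T^*$ for $T<T^*$, and $\Lambda(T)=2e(T)+\Lambda(3T/4)$ otherwise. This function is nondecreasing. For $T\ge2$, it is $O(\sqrt T)$ when $e(T)=\kappa\sqrt T$, and $O(\log T)$ when $e(T)=\kappa$.

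**Lemma 5.** *Let $X$ be a pushback of cost $T>0$ and density $\rho=w(X)/T$. For $0\le s\le T$, the sequence returned satisfies*

*(i) $v(s)\ge\rho\,(s-\Lambda(T))$;*

*(ii) $v(s)\ge\rho\,(s-\Lambda(3s)-39e(s))$.*

**Proof.** (i) We use induction on the recursion. The claim is trivial when the procedure returns at once.

Otherwise, let $g$ be the piecewise linear function through $(0,0)$, $(c(P),w(P))$ and $(T,w(X))$, extended by zero to negative arguments. It is nondecreasing. By Lemma 4, $g(s)\ge\rho(s-2e(T))$ at the three breakpoints, and hence for all $s\le T$.

Both parts cost at most $3T/4$. Put $\Lambda'=\Lambda(3T/4)$. For $s<c(P)$, the inductive hypothesis for $P$ and the inequality $v\ge0$ give $v(s)\ge g(s-\Lambda')$. For $s\ge c(P)$, all of $P$ has been extracted, and the hypothesis for $X\setminus P$ gives
$$v(s)\ge g(\max\{c(P),\,s-\Lambda'\})\ge g(s-\Lambda').$$
In both cases $v(s)\ge\rho(s-\Lambda'-2e(T))=\rho(s-\Lambda(T))$.

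(ii) We may assume that $\rho>0$ and $s\ge\Lambda(3s)\ge T^*$. Let $P_0=X$, and let $P_{i+1}$ be the first part into which $P_i$ is split. Denote their costs by $T_i$ and their densities by $\rho_i$. Lemma 4 gives
$$T_i/3\le T_{i+1}\le3T_i/4,\qquad \rho_{i+1}\ge\rho_i\big(1-6e(T_i)/T_i\big),$$
and the last factor is at least $1/2$.

Let $j$ be the last index with $T_j\ge s$. Since $T_j\ge T^*$, the set $P_j$ is split, and so $T_j<3s$. For $i<j$ we have $T_i\ge(4/3)^{j-i}s$. Therefore
$$\sum_{i<j}\frac{6e(T_i)}{T_i}\le\frac{6e(s)}s\sum_{l\ge1}(3/4)^{l/2}\le\frac{39e(s)}s,$$
and $\rho_j\ge\rho(1-39e(s)/s)$.

The sequence of $X$ begins with that of $P_j$. Applying (i) to $P_j$ gives
$$v(s)\ge\rho_j\,(s-\Lambda(3s))\ge\rho\,(s-\Lambda(3s)-39e(s)).\qquad∎$$

### 5.3. Plans of Bounded Pathwidth

Here a single sweep replaces the recursion.

**Lemma 6.** *If the plan has pathwidth at most a fixed $p$, then a pushback of cost $T>0$ and density $\rho$ has a sequence with $v(s)\ge\rho(s-2p-1)$ for $0\le s\le T$. It can be found in polynomial time.*

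**Proof.** The columns can be ordered so that, for every $i$, at most $p$ of the first $i$ columns have a neighbor among the later ones [4, 11]. Regard this order as cyclic. For a cyclic interval $I$ of columns, all edges of the plan that leave $I$ are covered by at most $2p$ columns. A path leaving $I$ enters the closure of these columns, so
$$c(\mathrm{cl}(I))\le c(I)+2p.$$

The quantities $w-\rho c$ of the columns sum to zero. Start the cyclic order just after a position at which their partial sum is smallest. Then every initial interval has $w(I)\ge\rho c(I)$. Extract the closures of the initial intervals in turn.

For $s\ge2p$, take the longest initial interval with $c(I)\le s-2p$. Its closure costs at most $s$. Since each column costs at most 1, we have $c(I)\ge s-2p-1$. For $s<2p$ the claim is trivial. ∎

### 5.4. The Complete Sequence

**Theorem 2.** *For every class $\mathcal G$ as in Section 2.3 there is a constant $C$ with the following property. Let $G$ be laid out on a member of $\mathcal G$, with nonnegative costs and values and with cones of cost at most $\gamma$. Then $G$ has a sequence that has every nested pit as a prefix and satisfies*
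$$v(t)\ge F\big(t-C\gamma\,\varphi(t/\gamma)\big)\qquad\text{for all }t\ge2\gamma.$$
*The sequence is found in expected polynomial time, and deterministically if $\mathcal G$ has bounded treewidth.*

**Proof.** If $\varphi(u)=u$, any sequence through the nested pits will do, with $C=2$. Otherwise, scale to $\gamma=1$. Extract $S_0$, and then each pushback $S_i\setminus S_{i-1}$ in the order given by Lemma 5 or Lemma 6. Let $L(s)$ be the lag in Lemma 5(ii) or Lemma 6. It is nondecreasing, and it is $O(\varphi(s))$ for $s\ge2$.

Suppose that $t=c(S_{i-1})+s\le c(S_i)$ with $s\ge0$. The density $\rho_i$ of the pushback is the slope of $F$ on this interval. Hence
$$v(t)\ge w(S_{i-1})+\rho_i\max\{0,\,s-L(s)\}\ge F(t-L(s))\ge F(t-L(t)).$$
For $t\ge c(V)$, we have $v(t)=F(t)$. ∎

**Remark.** *The proof gives a local bound. One may replace $\gamma$ by the largest cone cost inside the current pushback, and measure the argument of $\varphi$ from the preceding nested pit.*

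### 5.5. Use in Mine Scheduling

Interpret cost as time, and let $t_j$ be the time at which block $j$ is completed. For a discount rate $\delta>0$ and a stopping time $0<\tau\le c(V)$, the discounted revenue of a sequence is
$$R=\sum_{j:\,t_j\le\tau}w_j\exp(-\delta t_j).$$
If operating costs accrue at a constant rate, they are the same for all sequences with the same $\tau$. Maximizing NPV then amounts to maximizing $R$.

**Corollary 1.** *If the plan has no $K_h$ minor, there is a constant $C$, depending only on $h$, for which one sequence has both of the following properties.*

*(i) For every $\delta$ and $\tau$, its discounted revenue is at least $1-C\big(\sqrt{\pi\delta\gamma}+\sqrt{\gamma/\tau}\big)$ times the optimum.*

*(ii) If $w(V)>0$, its mean completion time $\bar t=\sum_jw_jt_j/w(V)$ satisfies $\sqrt{\bar t}\le\sqrt{\bar t_{\rm opt}}+C\sqrt\gamma$.*

**Proof.** Take the sequence of Theorem 2, with $C\ge2$. By concavity, $v(t)\ge(1-C\sqrt{\gamma/t})F(t)$ for all $t>0$.

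(i) Let $\xi$ be the minimum of $\tau$ and an exponential random variable of rate $\delta$. Every sequence has $R=\mathbb E\,v(\xi)\le\mathbb E\,F(\xi)$. A nonincreasing and a nondecreasing function of $\xi$ have nonpositive covariance, so
$$\mathbb E\big[\sqrt{\gamma/\xi}\,F(\xi)\big]\le\mathbb E\sqrt{\gamma/\xi}\cdot\mathbb E\,F(\xi)\le\big(\sqrt{\pi\delta\gamma}+\sqrt{\gamma/\tau}\big)\,\mathbb E\,F(\xi).$$

(ii) Let $u(y)$ be the first time at which $F$ reaches the value $y$. No sequence reaches $y$ earlier. Ours reaches it by time $t=(\sqrt{u(y)}+C\sqrt\gamma)^2$, because $t-C\sqrt{\gamma t}\ge u(y)$. The mean completion time of a sequence is the average, over $0\le y\le w(V)$, of the time at which it reaches $y$. The claim now follows from Minkowski's inequality. ∎

By Lemma 1, the corollary applies to every three-dimensional mine with a convex slope cone.

## 6. TIGHTNESS

### 6.1. The Four Regimes

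We first show that only the minors of a plan matter.

**Lemma 7.** *If $G$ is laid out on a minor of $\Pi$, then an enlargement of $G$ is laid out on $\Pi$.*

**Proof.** The columns of $G$ correspond to disjoint rooted trees in $\Pi$. For each block $j$ of a column and each vertex $u$ of its tree, create two new blocks $j_u^{\rm in}$ and $j_u^{\rm out}$.

The new column at $u$ runs through the blocks $j$ in their original order. For each of them it lists $j_u^{\rm in}$, then $j$ itself if $u$ is the root, and then $j_u^{\rm out}$.

Along each tree edge, join the in-copies of $j$ toward the root and its out-copies away from the root. For an arc $(i,j)$ between different columns, choose an edge $uu'$ between their trees and add the arc $(i_u^{\rm out},j_{u'}^{\rm in})$.

Every in-copy of $j$ reaches $j$, and $j$ reaches every out-copy. Thus each old arc becomes a path. Conversely, identifying all copies with their block turns each arc into an old arc or a loop. The copies of a single block contain no cycle. So the new graph is an enlargement. ∎

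**Theorem 3.** *For every class $\mathcal G$ as in Section 2.3 there is a constant $a>0$ with the following property. For every sufficiently large $u$ there are a closure graph laid out on a member of $\mathcal G$, with cones of cost at most $\gamma$, and a budget $t\in[u\gamma,4u\gamma]$, such that every pit of cost at most $t$ has value less than $F(t-a\gamma\,\varphi(t/\gamma))$.*

**Proof.** By Lemma 7, we may use any minor of a member of $\mathcal G$ as the plan.

*Bounded pathwidth.* Take more than $u+2$ unrelated blocks of unit cost and value, and let $t=\lceil u\rceil+1/2$. A pit within the budget has value at most $t-1/2<F(t-1/4)$.

For the other cases we use a standard construction. Given a graph $H$, let $G_H$ have a waste block for each vertex and an ore block for each edge. An ore block requires the two ends of its edge. Waste has no value and ore has no cost. With one block per column, $G_H$ is laid out on a subdivision of $H$.

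*No excluded minor.* Every graph is available as a plan. Take $H=K_N$ with unit costs and values, so that $\gamma=2$. For any $t$, choose $N>2t+1$. A pit within the budget has value at most $t^2/2$, whereas $F(t/2)\ge t(N-1)/4>t^2/2$.

In the two remaining cases $H$ has maximum degree at most 4. Give each vertex a cost equal to its degree and each edge the value 2, and put $\gamma=8$. Write $\partial S$ for the number of edges leaving a vertex set $S$. A pit whose waste blocks form the set $S$ has value at most
$$c(S)-\partial S.\tag{1}$$
The whole graph has equal cost and value, so $F(t)=t$ up to the total cost.

*Unbounded treewidth.* Every planar graph is a minor of a member of $\mathcal G$ [23]. For any $t\ge1$, let $H$ be an $N\times N$ grid with $N>t$. If $c(S)\le t$, then $S$ contains no complete horizontal or vertical line of the grid. Each line that meets $S$ therefore contributes to $\partial S$, and so $\partial S\ge2\sqrt{|S|}\ge\sqrt{c(S)}$. Since $0\le c(S)\le t$ and $t\ge1$, the quantity (1) is at most $t-\sqrt t<F(t-\sqrt t/2)$.

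*Unbounded pathwidth.* Every forest is a minor of a member of $\mathcal G$ [22]. Let $H$ be the complete binary tree of height $L$, where $8u\le2^L<16u$, and let $J=\lfloor L/10\rfloor$.

The indicator of $S$ is a constant, 0 or 1, plus a signed sum of the indicators of the subtrees below the edges leaving $S$. These subtrees have only $L$ different costs. So the sets with $\partial S\le J$ have at most
$$2\binom{2L+J}{J}\le2\cdot2^{0.6L}$$
different costs. Each such cost lies in $[t-J,t]$ for at most $J+1$ integers $t$.

For large $L$, some integer $t\in[2^L,2^{L+1}]$ therefore has none of these costs in $[t-J,t]$. For this $t$, every $S$ with $c(S)\le t$ has $c(S)-\partial S<t-J=F(t-J)$. ∎

### 6.2. A Flat Seam

The square root is already needed in the most regular three-dimensional mine.

**Example:** Take $d\ge2$ layers of unit-cost blocks, each block requiring the nine blocks above it. The lowest layer is an $N\times N$ seam of unit-value ore. The mine is the closure of the seam, and its other blocks have no value. Here $\gamma=\sum_{j<d}(2j+1)^2<4d^3/3$.

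By the Brunn–Minkowski inequality, a pit with $k\ge1$ ore blocks has at least $(\sqrt k+2j)^2$ blocks in the $j$th layer above the seam. If it costs at most $t$, then
$$dk+2d(d-1)\sqrt k\le t.$$
Hence either $dk\le t/2$ or $dk\le t-(d-1)\sqrt{2dt}$. For $t\ge\gamma$, both alternatives give $dk\le t-\frac12\sqrt{\gamma t}$.

On the other hand, $F(s)\to s/d$ as $N\to\infty$. For a sufficiently wide seam, no pit of cost at most $t$ attains $F(t-\frac13\sqrt{\gamma t})$.

## 7. SEVERAL PERIODS AND SIDE CONSTRAINTS

Planning models also choose a destination for each block and impose capacity and blending constraints [3]. Let $\Omega$ be a finite set of *options*, available to every block. Each option has a period, which is infinite for the option of not mining. A *schedule* $z$ assigns an option to each block so that, for every arc $(i,j)$, the period of $z_j$ is no later than that of $z_i$.

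A *fractional schedule* is a convex combination of schedules. The usual linear programming relaxation gives each block a distribution on $\Omega$, with $j$ stochastically no later than $i$ for every arc $(i,j)$. Sorting the options by period and taking the same quantile for all blocks expresses such a solution as a combination of at most $n|\Omega|$ schedules.

Consider $K\ge1$ linear quantities
$$a^k(z)=\sum_j a^k_{j,z_j},\qquad |a^k_{j,o}|\le c_j\quad\text{for all } j,o,k.\tag{2}$$
The costs now serve as a common bound on the coefficients, and $\gamma$ refers to these costs. The quantities extend linearly to fractional schedules.

**Theorem 4.** *Let $G$ be laid out on a plan with no $K_h$ minor, let $T=c(V)$, and assume (2). Given a fractional schedule $y$, one can find in expected polynomial time a schedule $z$ with*
$$|a^k(z)-a^k(y)|\le C\sqrt{K\gamma T}\qquad\text{for } k=1,\dots,K,$$
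*where $C$ depends only on $h$.*

**Proof.** We maintain a partition of $V$ into an exceptional set $Z$ and *pieces*, such that no block of one piece reaches a block of another. Each piece carries a distribution on the schedules that make up $y$. Each block of $Z$ carries a frozen distribution on $\Omega$. The resulting expected values of the $K$ quantities always equal $a^k(y)$. A piece is *settled* if its distribution is concentrated on one schedule. Initially $V$ is the only piece. We use two operations.

*Splitting a piece $X$.* Apply Lemma 3 to $G$, with costs and values both equal to $c$ on $X$ and zero elsewhere. Move $X\cap(D\cup E)$ to $Z$, freezing its current distributions. This set costs at most $2\kappa\sqrt{\gamma c(X)}$.

Every remaining block of $X$ lies in $O_1\cap X_1$ or in $O_2\cap X_2$, because it reaches itself. We obtain two pieces, each of cost at most $2c(X)/3$, with no relation between them. Both inherit the distribution of $X$.

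*Purifying.* Regard the probabilities in the unsettled pieces as nonnegative variables. They satisfy one equation for each piece and $K$ further equations. Move to a basic feasible solution. Each piece uses at least one positive variable, so at most $K$ pieces remain unsettled.

Let $s_i=(2/3)^iT$. At the start of stage $i$ there are at most $K$ unsettled pieces, each of cost at most $s_i$. Split those that cost more than $s_{i+1}$, and then purify. The cost of $Z$ grows by at most
$$2\kappa\,\min\{K,\ 3T/(2s_i)\}\sqrt{\gamma s_i}.$$
These terms decrease geometrically on both sides of $s_i=T/K$, so their sum is $O(\sqrt{K\gamma T})$.

Stop when $s_i\le\gamma$, which happens after $O(\log n)$ stages, and move the unsettled pieces to $Z$. They cost at most $\min\{K\gamma,T\}\le\sqrt{K\gamma T}$.

The settled pieces assign options to the blocks outside $Z$. These options respect precedence, since related blocks lie in the same piece. Give each block of $Z$ an option of earliest period among those of the outside blocks that reach it. If no outside block reaches it, give it an option of the latest period.

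The period of every block is now the minimum over the outside blocks that reach it, or the latest period if there are none. Hence $z$ is a schedule. By (2), each quantity has changed by at most $2c(Z)$. ∎

In particular, the objective may be included among the $K$ quantities. An optimal solution of the relaxation then rounds to a schedule that loses at most $C\sqrt{K\gamma T}$ in the objective and violates no side constraint by more than this amount.

**Remark.** *For planar plans the bound is tight, up to a constant factor, when $2\le K\le\sqrt{T/\gamma}$.*

To see this, let $r$ be a power of two with $K/2\le r<K$. Take $r$ disjoint copies of the $N\times N$ grid instance of Theorem 3, each with waste cost $T_1=\Theta(N^2)$. Use $c+w$ as the bounding cost in (2), so that $\gamma=O(1)$ and $T=2rT_1$. Let $y$ mine every block to the extent $1/2$. The quantities are $c-w$ and the $r$ combinations of the costs in the separate copies given by the rows of a Hadamard matrix.

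Suppose that a pit has all errors at most $\Delta$. By orthogonality, the deviations of its costs in the copies from $T_1/2$ have Euclidean norm at most $\Delta$. If $\Delta\le\sqrt r\,T_1/8$, then at least $3r/4$ copies have cost between $T_1/4$ and $3T_1/4$. In each of them $\partial S=\Omega(N)$, by the isoperimetric inequality for the grid. By (1), the error in $c-w$ is then $\Omega(rN)$. Thus $\Delta=\Omega(\min\{T/\sqrt K,\ \sqrt{KT}\})$, which is $\Omega(\sqrt{KT})$ in the stated range.

## 8. CONCLUSIONS

Parametric analysis treats an open-pit mine like any other closure graph, but the usefulness of its output depends on how the columns are arranged. In a cross section, the nested pits can be completed to a sequence that stays within a constant number of cones of the envelope. In three dimensions, with a convex slope cone or any other planar plan, the lag is $O(\sqrt{\gamma t})$, and this order cannot be improved. For classes of plans with no excluded minor, the envelope can be arbitrarily misleading.

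The constants obtained from the Separator Theorem are large, and the bounds are informative only when the tonnage considered is much larger than that of one cone. They describe wide deposits and say little about a mine that consists of one deep cone. It would be useful to find the best constant for planar plans, and an implementation with a running time close to that of the parametric analysis itself.
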